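# A Square-Root Law for Compression in Large Federated Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated reinforcement learning saves communication through local epochs and through compression. We determine, up to a logarithmic factor, how much any mechanism can save for large robust Markov decision processes (MDPs). Each of $I$ agents holds a robust MDP with $d$ state-action pairs and horizon $H=1/(1-\gamma)$, and the agents have heterogeneity $\sigma\le1$. A server seeks the optimal $Q$-function of the averaged environment to $\ell_\infty$-accuracy $\varepsilon$. We show that the optimal worst-case number of uploaded bits, averaged over the agents, is
$$d\left(1+\frac{\sigma H}{\sqrt I}\right)\ln\frac1\varepsilon$$
up to a factor $O(\sqrt{\ln d})$ in either direction. This holds when $\varepsilon\le\min\{c,1-\gamma\}$, $200\ln d\le I\le H^2/\varepsilon$ and $\max\{1,\sigma H\}\ln(1/\varepsilon)\le c\,d^{1/8}$, for an absolute constant $c>0$. The lower bound covers all randomized interactive protocols, even with a free downlink. Our algorithm also applies to ordinary MDPs, whereas the horizon-dependent part of the lower bound uses adversarial transitions.

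**Keywords:** Federated Reinforcement Learning · Communication Complexity · Sparsification · Robust MDPs.

## 1 Introduction

Reinforcement learning (RL) solves sequential decision problems by approximating the fixed point of a Bellman operator. In federated RL (FedRL), knowledge of that operator is spread over many agents, which cooperate through a server. Their messages are as large as the $Q$-table, and standard methods exchange them a number of times that grows with the horizon.

Beikmohammadi, Khirirat and Magnússon [1] proposed CompFedRL, which combines two remedies. Agents run several local epochs between aggregations, and they compress their uploads, either without bias or with error feedback. Their experiments show large savings. However, their error bounds contain a term of at least $2\gamma/(1-\gamma)$, so they do not determine the cost of a prescribed accuracy.

This leaves a basic question. *How much can local epochs and compression save together, and could another mechanism save more?* An answer needs a lower bound that assumes nothing about the compressor or the update rule. We give one for robust MDPs, whose Bellman operators are $\ell_\infty$-contractions like those of ordinary MDPs. Compared with quantized value iteration, local epochs save a factor $1/\sigma$ and compression saves a further factor of about $\sqrt I$, until the horizon disappears from the cost. For large tables, no protocol does substantially better.

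**Contributions.**

- **TrackFedRL.** In Section 4 we give an algorithm with clipped local epochs and sparsified five-bit messages. Agents that can evaluate their own Bellman operators upload $\tilde O(d(1+\sigma H/\sqrt I))$ bits on average (Theorem 1).
- **A lower bound for all protocols.** In Section 5 we prove that $\Omega\big(d(I+\sigma H\sqrt{I/\ln d})\ln(1/\varepsilon)\big)$ bits are needed in total for robust MDPs (Theorem 2). This requires small $\varepsilon$, $200\ln d\le I\le H^2/\varepsilon$, and a table polynomially larger than $\max\{1,\sigma H\}\ln(1/\varepsilon)$.
- **A nearly tight characterization.** If in addition $\varepsilon\le1-\gamma$, the two bounds differ by a factor $O(\ln d)$ (Corollary 1).

## 2 Related Work

### 2.1 Single-agent RL Algorithms

With a generative model, solving the empirical MDP attains the minimax sample complexity [2]. Jin et al. [3] combined truncated steps with recursive variance reduction in value iteration, and our algorithm uses both ideas. Robust dynamic programming was developed in [4,5].

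### 2.2 Distributed and Federated RL Algorithms

Linear speedup of federated $Q$-learning was proved in [6,7]. The averaged environment that we use as the target appears in [8]. Compression has been analyzed for $Q$-learning [1] and for TD learning [9,10].

The closest result is due to Salgia and Chi [11]. For identical ordinary MDPs, they attain optimal sample complexity with $\tilde O(dH)$ bits per agent. They also prove a matching lower bound for algorithms that average local $Q$-learning iterates under specified step sizes. Other lower bounds treat one-round protocols [12] or delays across a network [13]. We know of no published lower bound for unrestricted protocols with our joint dependence on $d$, $H$ and $I$.

### 2.3 Communication-Efficient Learning Algorithms

Adaptive quantization preserves the linear rate of contractive iterations [14]. Compressed differences with occasional full updates appear in MARINA [15], and modulo quantization in [16]. Beznosikov et al. [17] combine similarity, compression and local steps for strongly monotone variational inequalities. They obtain a Euclidean rate of the same shape as Theorem 1. Unrestricted lower bounds are known for convex optimization [18,19] and for Brouwer fixed points [20].

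Our lower bound builds on direct sums for information [21], the tribes problem [22], and the detection of a biased coordinate [23,24]. It uses cheat sheets [25], in the secret-shared form of [26], and a symmetry argument related to [27]. We add a many-party direct-sum analysis of this combination and its embedding into a discounted Bellman equation.

### 2.4 Notation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the $\ell_\infty$-norm. The set of distributions on $N$ is $\Delta(N)$. Mutual information, relative entropy and total variation are $\mathrm{MI}$, $\mathrm{KL}$ and $\mathrm{TV}$, with natural logarithms. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

## 3 Preliminaries and Background

### 3.1 Discounted Robust MDPs

The agents share a finite state space $\mathcal S$, action sets $\mathcal A_s$ and a discount factor $\gamma\in(0,1)$. Let $d=\sum_s|\mathcal A_s|$ and $H=1/(1-\gamma)$. Agent $i\in[I]$ knows rewards $r_i(s,a)\in[-1,1]$ and nonempty compact uncertainty sets $\mathcal U_i(s,a)\subseteq\Delta(\mathcal S)$. Its Bellman operator is
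$$(\mathcal T_iQ)(s,a)=r_i(s,a)+\gamma\min_{p\in\mathcal U_i(s,a)}\sum_{s'}p(s')\max_{a'\in\mathcal A_{s'}}Q(s',a').$$
Singleton uncertainty sets give an ordinary MDP.

### 3.2 The Averaged Environment and Heterogeneity

The operator $\mathcal T=\frac1I\sum_i\mathcal T_i$ is a $\gamma$-contraction. Its fixed point $Q^\star$ is the optimal $Q$-function for the averaged rewards and averaged uncertainty sets, and $\|Q^\star\|\le H$.

**Definition 1.** The agents are *$\sigma$-similar*, for $\sigma\in(0,1]$, if every difference $\mathcal T_i-\mathcal T_j$ is $2\sigma$-Lipschitz in $\|\cdot\|$.

Any agents are $1$-similar. Ordinary MDPs are $\sigma$-similar if corresponding transition distributions are within total variation $\sigma$. Rewards may differ arbitrarily.

### 3.3 Protocols

The server has no input, and everyone shares a random string. At each step, this string and the earlier bits determine which agent uploads the next bit, or whether the server stops and outputs $\hat Q$. All agents see all uploads for free, and local computation is unrestricted. The *cost* is the worst-case total number of uploaded bits.

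Let $B^\star$ be the least cost at which $\|\hat Q-Q^\star\|\le\varepsilon$ can be guaranteed with probability $2/3$ for all $\sigma$-similar agents, maximized over state-action spaces with $d$ pairs.

## 4 TrackFedRL

Enlarging $\sigma$ if necessary, assume $\sigma\ge1/H$. Set
$$\Lambda=\sigma H,\qquad K=\lceil1/\sigma\rceil,\qquad R_t=H\Big(1-\frac1{16\Lambda}\Big)^t,\qquad \lambda_t=\frac{R_t}{16\Lambda},\qquad \eta_t=\frac{R_t}{8H}=2\sigma\lambda_t .$$
Agent 1, the *leader*, maintains an estimate $g_t$ of $\mathcal TQ_t$ and runs $K$ local epochs per round. The estimate is rebuilt every $m$ rounds. In the other rounds an agent sends about a $1/m$ fraction of its entries.

**Algorithm 1 (TrackFedRL).** Start from $Q_0=0$. For $t=0,\dots,T-1$:

1. Every agent computes $u^i_t=\mathcal T_iQ_t$.
2. If $m$ divides $t$, every agent sends all entries of $u_t^i$ through $\mathsf{Compress}_{m\eta_t}$. The leader sets $g_t$ to the mean of the decoded vectors.
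3. Otherwise, for each entry, draw $\lceil I/m\rceil$ agents independently and uniformly. Each sends that entry of $u_t^i-u_{t-1}^i$ through $\mathsf{Compress}_{\eta_{t-1}}$. The leader adds the mean of the decoded values to that entry of $g_{t-1}$, obtaining $g_t$.
4. The leader sets $Z_0=Q_t$. For $q=0,\dots,K-1$, it obtains $Z_{q+1}$ by clipping $g_t+\mathcal T_1Z_q-u_t^1$ entrywise to $[Q_t-2\lambda_t,\,Q_t+2\lambda_t]$.
5. The leader sends $\operatorname{sign}(Z_K-Q_t)\in\{\pm1\}^d$, breaking ties arbitrarily. Everyone sets $Q_{t+1}=Q_t+\lambda_t\operatorname{sign}(Z_K-Q_t)$.

The output is $Q_T$.

### 4.1 Compression for TrackFedRL

**Definition 2.** $\mathsf{Compress}_\eta(v)$ rounds $v/\eta$ to one of the two nearest integers, without bias and with fresh randomness, and sends the result modulo $32$.

A receiver that knows $v$ to within $14\eta$ recovers the integer from these five bits. It thereby obtains an unbiased estimate of $v$ with error at most $\eta$. Similarity gives the leader this prior knowledge.

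## 5 Convergence and Communication Analysis

### 5.1 Upper Bound for TrackFedRL

**Theorem 1.** *Let the agents be $\sigma$-similar, $0<\varepsilon\le1/4$ and $0<\delta<1$. Put $\Lambda=\max\{1,\sigma H\}$ and*
$$T=\lceil16\Lambda\ln(H/\varepsilon)\rceil,\qquad L=\ln(2dT/\delta),\qquad m=\max\big\{1,\big\lfloor\min\{\Lambda,\sqrt{I/(2L)}\}\big\rfloor\big\}.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies $\|Q_t-Q^\star\|\le R_t$ for all $t\le T$. In particular, $\|Q_T-Q^\star\|\le\varepsilon$. Its cost is*
$$O\Big(d\big(I+\sigma H\sqrt{IL}\big)\ln\frac H\varepsilon\Big).$$

**Discussions on Theorem 1.** First, the two savings multiply. Local epochs reduce the number of rounds from $\tilde O(H)$ to $\tilde O(\Lambda)$, and sparsification divides the cost of a round by $m$. Second, the downlink costs the same order of bits if a broadcast is counted once.

Third, the theorem applies to the generative-model setting of [1]. Let $\mathcal T_i$ be agent $i$'s empirical Bellman operator, with equal sample sizes, and take $\sigma=1$. Then $Q^\star$ solves the pooled empirical MDP. By [2], it is $\varepsilon$-accurate with probability $1-\delta$ given $O(H^3\varepsilon^{-2}\ln(d/\delta))$ pooled samples per pair. Hence minimax sample complexity with linear speedup costs $\tilde O(d(1+H/\sqrt I))$ bits per agent on average, compared with $\tilde O(dH)$ in [11]. We do not claim optimality in this special case.

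### 5.2 Lower Bound for All Protocols

**Theorem 2.** *There is an absolute constant $c>0$ such that, if*
$$0<\varepsilon\le c,\qquad 200\ln d\le I\le H^2/\varepsilon,\qquad \max\{1,\sigma H\}\ln(1/\varepsilon)\le c\,d^{1/8},$$
*then for robust MDPs*
$$B^\star\ \ge\ c\,d\left(I+\sigma H\sqrt{\frac I{\ln d}}\right)\ln\frac1\varepsilon .$$

**Discussions on Theorem 2.** First, the bound covers Top-$K$, unbiased sparsification, error feedback, client sampling and the exchange of models. It also covers agents that have only sampling access to their own environments. Second, when $\sigma H\sqrt{\ln d/I}\ge550$, the proof shows that the horizon-dependent term is needed merely to name the best action at one state.

Third, the proof explains the square root. Give each agent a bit with bias $\pm\beta$, where $\beta\approx I^{-1/2}$. The sign of the bias costs about $\beta^{-2}$ bits to learn, yet it moves the averaged operator by a relative amount $\sigma\beta$. This drift can offset discounting at about $\sigma\beta H\ln(1/\varepsilon)$ separate value scales. At each scale we place a search problem over $\Theta(d)$ such signs. All these problems share one table of size $d$, because each solution occupies few entries. The total cost is $\sigma\beta H\ln(1/\varepsilon)\cdot d\cdot\beta^{-2}$.

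**Corollary 1.** *Under the assumptions of Theorem 2, and for $\varepsilon\le1-\gamma$,*
$$\Omega\Big(d\Big(1+\frac{\sigma H}{\sqrt{I\ln d}}\Big)\ln\frac1\varepsilon\Big)\ \le\ \frac{B^\star}{I}\ \le\ O\Big(d\Big(1+\frac{\sigma H\sqrt{\ln d}}{\sqrt I}\Big)\ln\frac1\varepsilon\Big).$$

Indeed, here $\ln(H/\varepsilon)\le2\ln(1/\varepsilon)$ and $T=O(d)$, so $L=O(\ln d)$ for $\delta=1/3$.

## 6 Conclusion

For large federated robust MDPs with many agents, local epochs and random sparsification together attain the optimal uplink cost up to a factor $O(\ln d)$. The horizon-dependent load per agent falls like $1/\sqrt I$, and up to that factor no protocol makes it fall faster. Our lower bound does not address ordinary MDPs, or values of $\sigma H\ln(1/\varepsilon)$ beyond order $d^{1/8}$. We have not optimized this exponent or the constants.

## A Proof of Main Results

### A.1 Useful Lemmas

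We write $\tau$ for a transcript and call its prefixes *nodes*. Two standard facts are used throughout [21,28].

**(F1)** In a private-coin protocol, the probability of reaching a node is a product of one factor per party, each depending only on that party's input. Hence independent inputs remain independent given the node.

**(F2)** For independent $X_1,\dots,X_n$ we have $\sum_j\mathrm{MI}(\tau;X_j)\le\mathrm{MI}(\tau;X)$. Hence, if one can draw $r$ disjoint index sets that are each distributed as $J$, then $\mathbb E_J\mathrm{MI}(\tau;X_J)\le\mathrm{MI}(\tau;X)/r$.

The first lemma is the usual cost of distributed averaging.

**Lemma 1.** *If $I\le H^2/\varepsilon$, then $B^\star\ge Id\big(\frac13\ln(1/\varepsilon)-O(1)\big)$ for $\varepsilon<1$.*

*Proof.* Take $d$ absorbing states with one action each, and independent uniform rewards $r_i\in[-1,1]^d$. These agents are $\sigma$-similar for every $\sigma$, and $Q^\star=HS/I$ with $S=\sum_ir_i$. Fix the random string so that a protocol of cost $B$ succeeds with probability $p\ge2/3$.

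Let $\mathrm{Ent}$ denote differential entropy. The entropy power inequality says that $\exp(2\,\mathrm{Ent}(\cdot)/d)$ is superadditive over independent random vectors [28]. With (F1) and the AM–GM inequality, it gives
$$\mathrm{Ent}(S\mid\tau)\ge\tfrac d2\ln I+\tfrac1I\sum_i\mathrm{Ent}(r_i\mid\tau)\ge\tfrac d2\ln I-B/I .$$
On success, $S$ lies in a cube determined by $\tau$, of side $2\varepsilon I/H\le2\sqrt{\varepsilon I}$. Given failure, each coordinate of $S$ has second moment at most $I/(1-p)$. Therefore
$$\mathrm{Ent}(S\mid\tau)\le\ln2+pd\ln(2\sqrt{\varepsilon I})+(1-p)\tfrac d2\ln\tfrac{2\pi eI}{1-p}\le\tfrac d2\ln I-\tfrac d3\ln\tfrac1\varepsilon+O(d).$$
Comparing the two bounds proves the lemma. ∎

The next lemma is a variant of the detection bounds in [23,24]. It measures information under the *planted* distribution.

**Lemma 2.** *Let $0<\beta\le1/2$. In a private-coin protocol, some parties hold arrays $y^i\in\{\pm1\}^{10\times n}$ and the others hold no input. Under $P_0$, all entries are independent with mean $-\beta$. For $J\in[n]^{10}$, the law $P_J$ is the same, except that the ten entries $(\ell,J(\ell))$ of every array have mean $+\beta$. Let $J$ be uniform. There is an absolute $c_0>0$ such that, if*
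$$\mathbb E_J\,\mathrm{MI}_{P_J}(\tau;y)\le c_0n/\beta^2,$$
*then the laws of $\tau$ under $P_0$ and under $\bar P=\mathbb E_JP_J$ are within total variation $0.01$.*

*Proof.* Write $y_J^i$ for the ten selected entries of $y^i$. The likelihood ratio $L_J(y^i)$ of one array is a product of ten factors of the form $(1+\beta y)/(1-\beta y)$. Thus $3^{-10}\le L_J\le3^{10}$ and $|L_J-1|=O(\beta)$.

For any protocol, (F1) gives
$$\frac{P_J(\tau)}{P_0(\tau)}=\prod_i(1+u_i),\qquad u_i=\mathbb E_0[L_J(y^i)\mid\tau]-1 .$$
We have $\mathbb E_0u_i=0$, and Pinsker's inequality gives $\mathbb E_0u_i^2\le O(\beta^2)\,\mathrm{MI}_{P_0}(\tau;y^i_J)$. Also $-\ln(1+u)\le-u+O(u^2)$ whenever $1+u\ge3^{-10}$. Summing over $i$ and applying (F2) yields
$$\mathbb E_J\,\mathrm{KL}\big(P_0(\tau)\,\|\,P_J(\tau)\big)\le O(\beta^2/n)\,\mathrm{MI}_{P_0}(\tau;y).\tag{1}$$

For a node $v$ with speaker $i$, let $\iota_P(v)$ be the mutual information between the next bit and $y^i$, given $v$, under $P\in\{P_0,P_J\}$. By the chain rule, $\mathrm{MI}_P(\tau;y)$ is the expected sum of $\iota_P(v)$ along the transcript. Moreover,
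$$\iota_P(v)=\min_q\ \mathbb E_P\big[\mathrm{KL}(\Pr[\text{next bit}\in\cdot\mid v,y^i]\,\|\,q)\ \big|\ v\big].$$
The nonnegative integrand does not depend on $P$. The posterior of $y^i$ under $P_J$ is pointwise at least $9^{-10}$ times its posterior under $P_0$. Hence $\iota_{P_0}(v)\le9^{10}\iota_{P_J}(v)$.

Now halt the protocol just before any step that would raise the running sum of $\iota_{P_0}$ above $c'n/\beta^2$. By Markov's inequality, it halts early under $\bar P$ with probability at most $9^{10}c_0/c'$. By (1) and Pinsker's inequality, the two laws of the halted transcript are within $O(\sqrt{c'})$. The two laws of the full transcript are therefore within $O(\sqrt{c'})+9^{10}c_0/c'$. Choose $c'$ and then $c_0$ small. ∎

### A.2 Proof of Theorem 1

**Decoding.** Since $\|Q_{t+1}-Q_t\|=\lambda_t$, similarity gives
$$\|(u^i_{t+1}-u^i_t)-(u^j_{t+1}-u^j_t)\|\le\eta_t\qquad\text{for all }i,j.\tag{2}$$
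Since $m\le\Lambda$, we also have $\eta_{t+m}\ge\frac{15}{16}\eta_t$.

In step 3, the leader's own increment predicts each transmitted value within $\eta_{t-1}$. In step 2 at $t=0$, the prediction $0$ has error at most $1=8\eta_0$. In step 2 at $t\ge m$, the leader adds $u^1_t-u^1_{t-m}$ to its decoded copy of $u^i_{t-m}$. By (2), this predicts $u_t^i$ within $2m\eta_{t-m}\le3m\eta_t$. Thus decoding never fails.

**Tracking.** Fix $t$ and an entry. Let $t_0\le t$ be the latest multiple of $m$, and put $\eta=\eta_{t_0}$. That entry of $g_t-\mathcal TQ_t$ is a sum of martingale differences. There are $I$ of them bounded by $m\eta/I$. By (2), the remaining ones, at most $(m-1)\lceil I/m\rceil$ in number, are bounded by $2\eta/\lceil I/m\rceil$. The squares of these bounds sum to at most $5m^2\eta^2/I$.

By Azuma's inequality, the entry exceeds $3\eta$ in absolute value with probability at most $2e^{-I/(2m^2)}$. For $m\ge2$ this is at most $\delta/(dT)$. For $m=1$ the error is at most $\eta_t$ surely. So with probability at least $1-\delta$,
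$$\|g_t-\mathcal TQ_t\|\le4\eta_t\qquad\text{for all }t<T.\tag{3}$$

**Progress.** Assume (3) and $\|Q_t-Q^\star\|\le R_t$, which holds for $t=0$. Since $\|Z_q-Q_t\|\le2\lambda_t$,
$$\|g_t+\mathcal T_1Z_q-u_t^1-\mathcal TZ_q\|\le4\eta_t+4\sigma\lambda_t=6\eta_t .$$
Clipping a number $v$ to $[a,b]$ gives a result between $\min\{b,v\}$ and $\max\{a,v\}$. Hence
$$\|Z_{q+1}-Q^\star\|\le\max\{R_t-2\lambda_t,\ \gamma\|Z_q-Q^\star\|+6\eta_t\}.$$
For $b\ge R_t-2\lambda_t\ge\frac78R_t$ we have $\gamma b+6\eta_t\le b-\eta_t$. By induction,
$$\|Z_q-Q^\star\|\le\max\{R_t-2\lambda_t,\ R_t-q\eta_t\}.$$
As $K\eta_t\ge2\lambda_t$, we get $\|Z_K-Q^\star\|\le R_t-2\lambda_t$. Finally $\|Q_{t+1}-Z_K\|\le\lambda_t$, so $\|Q_{t+1}-Q^\star\|\le R_t-\lambda_t=R_{t+1}$. The choice of $T$ gives $R_T\le\varepsilon$.

**Cost.** The cost is at most $5dI\lceil T/m\rceil+5dT\lceil I/m\rceil+dT$. This is $O(dIT/m)$ because $m\le\min\{I,T\}$. The bound follows from $\Lambda/m=O(1+\sigma H\sqrt{L/I})$. ∎

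### A.3 Proof of Theorem 2

Put $\beta=7\sqrt{\ln d/I}\le1/2$. Lemma 1 gives the first term of the theorem. If $\beta\sigma H<3840$, then $\sigma H/\beta=O(\beta^{-2})=O(I)$, and Lemma 1 also gives the second term. So assume $\beta\sigma H\ge3840$, and set
$$\mu=\frac\beta4,\qquad\theta=\frac{120}{\mu\sigma H}\le\frac18,\qquad M=\Big\lfloor\frac{\ln(1/\varepsilon)}{8\theta}\Big\rfloor\ge1,\qquad k=\lfloor c_2d^{1/8}\rfloor .$$
Here $c_2$ is a small absolute constant fixed by Lemma 3. For $c$ small enough, $k$ exceeds any prescribed constant and $\sigma H\ln(1/\varepsilon)\le k/2$. Since $1/\beta\le\sigma H$, it follows that
$$M\le k/2,\qquad M/\beta^2\le k^2.\tag{4}$$

#### The input distribution

There are $10k$ *rows* $\rho\in[10]\times[k]$. Each row consists of $k$ *blocks*, and each block of $k^6$ *slots*. An *address* $\alpha\in[k]^{10}$ points to the ten rows $(\ell,\alpha(\ell))$.

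For each *stage* $h\in[M]$, the hidden variable $\omega_h$ consists of an address $\alpha_h$ and, for every row $\rho$, a block $\pi_h(\rho)$ of that row and a slot $j_h(\rho)$ of that block. We draw $\omega=(\omega_h)_h$ uniformly subject to two conditions:

- no two of the addresses point to a common row;
- for each $\rho$, the blocks $\pi_1(\rho),\dots,\pi_M(\rho)$ are distinct.

A row is *empty at stage $h$* if $\alpha_h$ points to it. In every other row, the slot $j_h(\rho)$ is *planted at stage $h$*. For a block $b$ of row $\rho$, put $z_h(b)=1$ if $b=\pi_h(\rho)$, and $z_h(b)=-1$ otherwise.

Two disjoint groups $\mathcal G_1,\mathcal G_2$ of $\lfloor I/4\rfloor$ agents hold tables. Every member of $\mathcal G_p$ knows signs $W_h^p(\alpha,b)$ for all stages, addresses and blocks. Given $\omega$, the tables are uniform subject to
$$W^1_h(\alpha_h,b)\,W^2_h(\alpha_h,b)=z_h(b)\qquad\text{for all }h,b.\tag{5}$$
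Every other agent $i$ holds a sign $x_h^i(j)$ for each stage and slot. Given $\omega$, these signs are independent of each other and of the tables. The mean of $x_h^i(j)$ is $+\beta$ if $j$ is planted at stage $h$, and $-\beta$ otherwise. For table holders, put $x_h^i(j)=0$.

Let $\bar x_h(j)=\frac1I\sum_ix_h^i(j)$. Call the input *regular* if $\bar x_h(j)\ge\mu$ at all planted slots and $\bar x_h(j)\le-\mu$ at all others. By Hoeffding's inequality, regularity fails with probability at most $10k^8Me^{-\beta^2I/16}\le1/d$. The quantity to be computed is
$$\chi=\alpha_1(1)+\dots+\alpha_M(1)\pmod k .$$

#### Embedding into robust MDPs

**Lemma 3.** *Each agent can turn its own input into a robust MDP on a fixed space with $O(k^8)$ state-action pairs, so that the agents are always $\sigma$-similar. There is a state $s_0$ with actions $\mathbb Z_k$ such that, on regular inputs, $Q^\star(s_0,\chi)>\varepsilon$ and $Q^\star(s_0,u)<-\varepsilon$ for $u\ne\chi$.*

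*Proof.* We build a circuit that slightly amplifies one particular vector, and then close it into a discounted loop. Put
$$w_h=\tfrac12(1-\theta)^{h-1},\qquad A_h=\theta w_h/10,\qquad v_h=w_h-A_h .$$
Then
$$w_g-w_h\ge10A_g\ge10A_h\quad(g<h),\qquad \sigma\mu A_h=12w_h/H.\tag{6}$$

*Step 1: registers and gates.* The inputs of the circuit are *registers*, each with an *intended value*:

- $E_{h,\rho}$ has intended value $-w_h$ if $\rho$ is empty at stage $h$, and $w_h$ otherwise;
- $X_{h,b}^{p,\nu}$, for $p\in\{1,2\}$ and $\nu=\pm1$, has intended value $\nu W_h^p(\alpha_h,b)\,v_h$.

A *public gate* is a maximum of *terms*. A term is a constant, or a constant plus a minimum of earlier gates or registers. A *private gate* is specified by public gates $G_e^\xi$, where $e$ ranges over an index set and $\xi\in\{-1,0,1\}$, and by symbols $\xi_e^i$ known to agent $i$. Its value is
$$(1-\sigma)\min_eG_e^0+\frac\sigma I\sum_i\min_eG_e^{\xi_e^i}.\tag{7}$$
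Empty maxima and minima are omitted below. We evaluate all gates at the intended register values, on a regular input. For each register we construct a gate with the same sign, whose absolute value is larger by at least $\sigma\mu A_h$.

*Step 2: reading the tables.* For $\varphi,\psi\in[k]^5$, define
$$N_{h,\varphi}=\max_{\ell\le5}E_{h,(\ell,\varphi(\ell))},\qquad N'_{h,\psi}=\max_{\ell\le5}E_{h,(\ell+5,\psi(\ell))}.$$
These equal $-w_h$ when $\varphi$, respectively $\psi$, is the corresponding half of $\alpha_h$. Otherwise they equal $w_h$.

Fix a register $X=X_{h,b}^{p,\nu}$, and put $F_\varphi^\xi=\max\{X+\xi A_h,\,N_{h,\varphi}\}$. For each $\psi$, let $D_\psi$ be the private gate over the $F_\varphi^\xi$, indexed by $\varphi$. Its symbols are $\nu W_h^p((\varphi,\psi),b)$ for agents in $\mathcal G_p$, and $0$ for all others. Put
$$\hat X=\min_\psi\max\{D_\psi,N'_{h,\psi}\}.$$
Since $|X+\xi A_h|\le w_h$, every minimum is attained at the corresponding half of $\alpha_h$. Hence
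$$\hat X=X+\sigma A_h\frac{|\mathcal G_p|}I\,\nu W^p_h(\alpha_h,b).$$
As $|\mathcal G_p|/I\ge1/8\ge\mu$, this gate has the required sign and size.

*Step 3: sharing the slots among the stages.* Define
$$P_{h,b}^\nu=\max_{\nu'=\pm1}\min\{X_{h,b}^{1,\nu'},X_{h,b}^{2,\nu\nu'}\}.$$
By (5), $P_{h,b}^\nu=\nu z_h(b)v_h$. For a block $b$ of row $\rho$, put
$$G_{h,b}^\xi=\max\Big\{E_{h,\rho}+\xi A_h,\ \max_{g<h}\big(P_{g,b}^{+}+2A_g\big)\Big\}.$$
For a slot $j\in b$, let $Y_j$ be the private gate over the $G_{h,b}^\xi$, indexed by $h$, with symbols $x_h^i(j)$. This single gate serves all stages. Let $Y_b=\max_{j\in b}Y_j$.

Say that stage $h$ *owns* $b$ if $h$ is the first stage at which $z_h(b)=1$ or $\rho$ is empty. We claim that then
$$Y_j=E_{h,\rho}+\sigma A_h\bar x_h(j)\qquad(j\in b).\tag{8}$$
For $g<h$, (6) gives $P^+_{g,b}+2A_g=-w_g+3A_g\le-w_h-A_h$. Thus $G^\xi_{h,b}=E_{h,\rho}+\xi A_h\le w_h+A_h$. It remains to check that $G_{g,b}^{\xi'}\ge G_{h,b}^\xi$ for all $g\ne h$ and all symbols.

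- If $g<h$, the row is not empty at stage $g$, so $G_{g,b}^{\xi'}\ge w_g-A_g\ge w_h+A_h$.
- If $g>h$ and $z_h(b)=1$, then $G_{g,b}^{\xi'}\ge P^+_{h,b}+2A_h=w_h+A_h$.
- If $g>h$ and $\rho$ is empty at stage $h$, then $G_{g,b}^{\xi'}\ge-w_g-A_g\ge-w_h+A_h\ge G_{h,b}^\xi$.

So all minima in (7) are attained at $h$, which proves (8).

*Step 4: reading the rows.* Write $\rho'\sim\rho$ if $\rho'\neq\rho$ and the two rows have the same first coordinate. Define
$$\hat E_{h,\rho}=\max\Big\{\max_{b\in\rho}\min\big\{Y_b,\ \min_{g<h}P^-_{g,b}\big\},\ \ \max_{g<h}\min_{\rho'\sim\rho}E_{g,\rho'}\Big\}.$$
The last minimum equals $w_g$ if $\rho$ is empty at stage $g$, and $-w_g$ otherwise. There are three cases.

- The row is empty at a stage $g<h$. Then it is not empty at stage $h$, and $\hat E_{h,\rho}\ge w_g\ge w_h+A_h$.
- The row is empty at no stage up to $h$. Then $h$ owns $b=\pi_h(\rho)$, and (8) at the planted slot gives $Y_b\ge w_h+\sigma\mu A_h$. Also $P^-_{g,b}=v_g\ge w_h+A_h$ for $g<h$. Thus $\hat E_{h,\rho}\ge w_h+\sigma\mu A_h$.
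- The row is empty at stage $h$, and hence at no earlier stage. If $z_g(b)=1$ for some $g<h$, then $P^-_{g,b}\le-w_h-A_h$. Every other block of the row is owned by $h$, so (8) gives $Y_b\le-w_h-\sigma\mu A_h$. The remaining terms equal $-w_g\le-w_h-A_h$. Thus $\hat E_{h,\rho}\le-w_h-\sigma\mu A_h$.

*Step 5: closing the loop.* Let $U$ be a register with intended absolute value $a\in\{w_h,v_h\}$. Its *output gate* is
$$\max\{-\gamma^{-6}a,\ \min\{\gamma^{-6}a,\hat U\}\}.$$
We have $\gamma^{-6}\le1+12/H$. By (6) and Steps 2 and 4, the output is exactly $\gamma^{-6}$ times the intended value of $U$.

The circuit has depth six. Insert at most five copying gates per gate or register, so that each layer $t\in[6]$ reads only layer $t-1$ and all outputs lie in layer 6. Identify each register with its output gate.

Make every gate a state, and add an absorbing state with reward zero. A term in layer $t$ with constant $\kappa$ and minimum over a set $N$ becomes an action with reward $\gamma^t\kappa\in[-1,1]$ and uncertainty set $\Delta(N)$. A purely constant term leads to the absorbing state. A private gate has one action, with reward zero and
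$$\mathcal U_i=(1-\sigma)\,\Delta(\{G_e^0\}_e)+\sigma\,\Delta(\{G_e^{\xi_e^i}\}_e).$$
Only the last summand depends on $i$, so the agents are $\sigma$-similar.

Assign to each state and action in layer $t$ its circuit value multiplied by $\gamma^t$. The output gates then carry the intended register values, and every equation of $Q=\mathcal TQ$ holds on these states. By uniqueness of the fixed point, the registers have their intended values under $Q^\star$.

*Step 6: the readout.* For $u\in\mathbb Z_k$, put $S_{1,u}=E_{1,(1,u)}$ and
$$S_{h,u}=\min_{u'\in\mathbb Z_k}\max\{S_{h-1,u-u'},\,E_{h,(1,u')}\}.$$
Realize each maximum and minimum by a state with zero rewards, which multiplies its value by $\gamma$. By induction, $S_{h,u}$ is negative exactly when $u\equiv\alpha_1(1)+\dots+\alpha_h(1)$, and its absolute value is at least $\gamma^{2h}w_M$.

Give action $u$ at $s_0$ reward zero and uncertainty set $\Delta(\{S_{M,u'}:u'\ne u\})$. Its value is positive exactly when $u=\chi$. Since $\gamma^2\ge1-\theta$, its absolute value is at least
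$$\gamma^{2M+1}w_M\ge\tfrac12(1-\theta)^{2M}\ge\tfrac12e^{-4\theta M}\ge\tfrac12\sqrt\varepsilon>\varepsilon .$$

*Size.* The gates $Y_j$ and $Y_b$ have $O(k^8)$ actions in total. There are $O(Mk^2)=O(k^3)$ registers $X$, and each uses $O(k^5)$ actions in Step 2. All remaining gates have $O(k^6)$ actions, and copying costs a constant factor. ∎

We choose $c_2$ so that this construction has at most $d$ pairs, and pad it with absorbing states.

#### Hardness of the input distribution

**Lemma 4.** *There is an absolute $c_1>0$ such that, for large $k$ and under (4), every deterministic protocol that outputs $\chi$ with probability at least $0.65$ has cost greater than $c_1Mk^8/\beta^2$.*

*Proof.* Suppose the cost is $B\le c_1Mk^8/\beta^2\le c_1k^{10}$. Treat each group $\mathcal G_p$ as one party.

*Step 1: isolating a stage.* Given $(\omega,W)$, the data $x_1,\dots,x_M$ of the different stages are independent. By (F2), some $h$ has $\mathrm{MI}(\tau;x_h\mid\omega,W)\le B/M$. Removing $W_h$ from the conditioning does not increase this quantity, because $x_h$ is independent of $W$ given $\omega$.

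Condition on the hidden variables and tables of the other stages. By Markov's inequality, the conditional error exceeds $0.4$ with probability at most $0.875$. The conditional information exceeds $10B/M$ with probability at most $0.1$. Fix values for which neither happens.

The data of the other stages now act as private coins, and the output determines a guess for $\alpha_h(1)$. Drop the index $h$, and call the resulting law $\mathbb P$. Then
$$\mathbb P(\text{guess}\ne\alpha(1))\le0.4,\qquad\mathrm{MI}_{\mathbb P}(\tau;x\mid\omega)\le10B/M.\tag{9}$$
The coordinates of $\alpha$ and the slots $j(\rho)$ are now mutually independent. Each coordinate is uniform on $k-M+1$ *admissible* values. Each $j(\rho)$ is uniform on $n=(k-M+1)k^6\ge k^7/2$ *admissible* slots.

*Step 2: removing the correlation between the tables.* Let $\mathbb Q$ be the same experiment with $W^1,W^2$ uniform and independent of everything else. By (F1), given a node $v$ and $(\omega,x)$, the two tables are independent under $\mathbb Q$, with laws that depend only on $v$.

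Call an address $\alpha'$ *exposed at $v$* if, for some $p$, this conditional law of the string $W^p(\alpha',\cdot)$ is more than $0.01$ from uniform in total variation. No address is exposed at the root.

For fixed $p$ and $\alpha'$, the relative entropy of that law from uniform is a nonnegative submartingale along the transcript. Its final expectation is $\mathrm{MI}_{\mathbb Q}(\tau;W^p(\alpha',\cdot))$. By Pinsker's inequality, exposure forces it above $2\cdot10^{-4}$. Doob's maximal inequality and (F2) give
$$\mathbb E_{\mathbb Q}[\text{number of addresses ever exposed}]\le10^4B.\tag{10}$$

Suppose $\alpha$ is not exposed at $v$. Let $f_p$ be the conditional density of $W^p(\alpha,\cdot)$ with respect to the uniform law, and let $\zeta$ be a uniform string of signs. The law $\mathbb P$ is $\mathbb Q$ conditioned on (5). Using $ab\ge\min\{a,1\}+\min\{b,1\}-1$ for $a,b\ge0$, we obtain
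$$\mathbb P(v\mid\omega,x)=\mathbb Q(v\mid\omega,x)\;\mathbb E_\zeta[f_1(\zeta)f_2(\zeta z)]\ge0.98\,\mathbb Q(v\mid\omega,x).\tag{11}$$
Applying (11) to complete transcripts and using (9) yields
$$\mathbb Q(\alpha\text{ is never exposed and the guess is wrong})\le0.4/0.98<0.41.\tag{12}$$

*Step 3: transferring the information bound.* Let $\tau^-$ be the last node before $\alpha$ is first exposed, or $\tau$ if that never happens. We claim
$$\mathrm{MI}_{\mathbb Q}(\tau^-;x\mid\omega)\le20B/M+2\ln(B+2).\tag{13}$$
Fix $(\omega,x)$. Give each node $v$ the demand $\frac12\mathbb Q(\tau^-=v\mid\omega,x)$. Give each complete transcript a supply equal to its conditional $\mathbb P$-probability. If $v$ has positive demand, then $\alpha$ is not exposed at $v$. By (11), the total demand of $v$ and its descendants is at most $\frac12\mathbb Q(v\mid\omega,x)\le\mathbb P(v\mid\omega,x)$. Processing the deepest nodes first, we can therefore meet each node's demand from transcripts that extend it.

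This assignment extends $\mathbb P$ by a variable $t\in\{\bot,0,\dots,B\}$, which records the length of the node served, if any. The event $t\ne\bot$ has probability $1/2$, independently of $(\omega,x)$. Given this event and $(\omega,x)$, the length-$t$ prefix of $\tau$ has the $\mathbb Q$-law of $\tau^-$. Hence
$$\tfrac12\mathrm{MI}_{\mathbb Q}(\tau^-;x\mid\omega)\le\mathrm{MI}_{\mathbb P}(\tau,t;x\mid\omega)\le\mathrm{MI}_{\mathbb P}(\tau;x\mid\omega)+\ln(B+2),$$
and (13) follows from (9).

*Step 4: a competing address.* Draw $\alpha'$ uniformly among the $(k-M)^{10}$ admissible addresses that differ from $\alpha$ in every coordinate, independently of everything else given $\alpha$. By (10), it is ever exposed with probability at most $10^4B/(k/2)^{10}$. This is at most $0.01$ for small $c_1$.

Let $\mathcal E(\alpha,\alpha')$ be the event that one of the following occurs:

- $\alpha$ becomes exposed while $\alpha'$ has not been exposed at that node or earlier;
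- neither address is ever exposed, and the guess equals $\alpha(1)$.

By (12),
$$\mathbb Q(\mathcal E(\alpha,\alpha'))\ge0.58.\tag{14}$$
Define $\mathbb Q'$ like $\mathbb Q$, but with no planted slots in the rows of $\alpha'$ either. This law is symmetric in $\alpha$ and $\alpha'$, and the events $\mathcal E(\alpha,\alpha')$ and $\mathcal E(\alpha',\alpha)$ are disjoint. Therefore
$$\mathbb Q'(\mathcal E(\alpha,\alpha'))\le0.5.\tag{15}$$

*Step 5: the two laws are indistinguishable.* Let $\tau^*$ be the transcript cut at the first node where $\alpha$ or $\alpha'$ is exposed. Given the two addresses, $\tau^*$ determines whether $\mathcal E(\alpha,\alpha')$ occurs. It can be recovered from $\tau^-$ together with its own length and last bit.

Let $y$ be the data on the admissible slots of the ten rows of $\alpha'$. Given $\omega$, one can draw $k-M$ addresses with disjoint rows, each distributed as $\alpha'$. By (F2) and (13),
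$$\mathrm{MI}_{\mathbb Q}(\tau^*;y\mid\omega,\alpha')\le\frac{\mathrm{MI}_{\mathbb Q}(\tau^-;x\mid\omega)}{k-M}+\ln(2B+2)=O\Big(\frac{c_1n}{\beta^2}+\ln k\Big).$$
For small $c_1$ and large $k$, this is at most $0.01\,c_0n/\beta^2$.

Let $\Gamma$ consist of $\alpha$, $\alpha'$ and the slots $j(\rho)$ outside the rows of $\alpha'$. Given $\Gamma$, the variable $\tau^*$ is the transcript of a private-coin protocol with inputs $y$. The tables and all other data serve as its coins. In the notation of Lemma 2, $y$ has law $\bar P$ under $\mathbb Q$ and law $P_0$ under $\mathbb Q'$. Conditioning on $(\Gamma,J)$ is the same as conditioning on $(\omega,\alpha')$.

By Markov's inequality, the hypothesis of Lemma 2 holds with probability at least $0.99$ over $\Gamma$. So the probabilities in (14) and (15) differ by at most $0.02$, a contradiction. ∎

#### Completing the proof

Run any protocol that is $\varepsilon$-accurate with probability $2/3$ on the robust MDPs of Lemma 3. The maximizer of $\hat Q(s_0,\cdot)$ equals $\chi$ with probability at least $2/3-1/d\ge0.65$. Fix the random string so that this remains true. Lemma 4 then gives
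$$B^\star>\frac{c_1Mk^8}{\beta^2}=\Omega\Big(\frac{d\,\sigma H\ln(1/\varepsilon)}\beta\Big)=\Omega\Big(d\,\sigma H\sqrt{\frac I{\ln d}}\,\ln\frac1\varepsilon\Big).$$
Together with Lemma 1, this proves Theorem 2. ∎
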